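\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\DontPrintSemicolon

\title{Dimension-Free Quantum Mean Estimation for Every Function Class
via Learned Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

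\begin{document}
\maketitle

\begin{abstract}
We study how accurately $T$ quantum queries to a sampler determine the means
of all functions in a class $\cF$. For every uniformly bounded class on every
domain, the minimax error is $h_\cF(T)/T$ up to powers of $\log T$, where
$h_\cF(T)$ is the largest discrepancy of at most $T$ points. No factor depends
on the number of functions, the size of the domain, or a dimension. This
determines the error of quantum mean estimation in every norm, under any
bounded support constraint or a variance bound in any other norm. Sharp bounds
beyond the Euclidean norm were left open by Cornelissen, Hamoudi and Jerbi
\cite{chj}. The main step is classical: we learn control variates for the whole
class from independent samples, without a union bound over functions or points.
We obtain the rates for H\"older and convex functions, Mat\'ern kernels, sliced
Wasserstein distances, and two-layer ReLU networks.
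\end{abstract}

\noindent\textbf{Keywords:} quantum mean estimation, uniform convergence,
integral probability metrics, discrepancy, control variates

\section{Introduction}

Estimating many expectations at once is a basic task in learning theory. It
underlies empirical risk minimization, two-sample testing, and the evaluation of
generative models. With $n$ independent samples, the error of the empirical
means over a class is governed by its Rademacher complexity \cite{bm}. Even for
one function, the worst-case error is of order $n^{-1/2}$.

A quantum computer that can run the sampler coherently and in reverse estimates
one expectation to error $O(1/T)$ with $T$ calls \cite{bhmt,montanaro,ko}.
Unlike a sample, however, this computation cannot be reused for a second
function. For some classes the speedup disappears entirely \cite{heinrich}. We
determine how much of it survives for each class.

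\subsection{Quantum sampling and uniform accuracy}

Let $\cF$ be a nonempty, uniformly bounded class of real functions on a set
$\Omega$. An unknown distribution $p$ is given through a unitary that prepares a
superposition of its samples. We seek a distribution $q$ that is close to $p$ in
the integral probability metric (IPM)
\[
 d_\cF(p,q)=\sup_{f\in\cF}|pf-qf|,\qquad pf=\int f\,dp.
\]
If $\Omega$ lies in a normed space and $\cF$ is the dual unit ball, this is mean
estimation in that norm.

\paragraph{Multivariate mean estimation.}
For a random vector in $\R^d$ with covariance $\Sigma$, Cornelissen, Hamoudi and
Jerbi \cite{chj} showed that the optimal Euclidean error, given $\tr\Sigma$, is
$\sqrt{\tr\Sigma}\min\{T^{-1/2},\sqrt d/T\}$ up to logarithms in $d$ and $T$.
Tang \cite{tang} removed most of these logarithms. Matching bounds are also known
for probability vectors \cite{apeldoorn} and for the worst family of a given
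number of observables \cite{huggins}; see \cite{acgn} for refined upper bounds.
Section~6 of \cite{chj} leaves open sharp bounds for other norms, pointing to
the classical theory of Lugosi and Mendelson \cite{lm}.

\paragraph{Quantum learning theory.}
Copies of a quantum example do not improve the order of the sample complexity
of PAC learning \cite{adw}. Neither does forward access to a unitary that
prepares them \cite{iym}. Access to the inverse gives a quadratic gain in the
accuracy parameter for realizable learning \cite{ssg}. For copies of a state and
restricted measurements, the cost of estimating a given family of observables
is characterized in \cite{cgz} once the target error is small enough.

\paragraph{Discrepancy and private query release.}
Discrepancy bounds the error of differentially private query release from below
\cite{mn}, and correlated Gaussian noise nearly attains such bounds in several
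regimes \cite{ntz}. Ding, He and Zhu \cite{dhz} found the private rates for
several nonparametric IPMs. Dadush, Nikolov, Talwar and Tomczak-Jaegermann
\cite{dntt} showed that the hereditary discrepancy of finitely many vectors, in
any norm, is approximated by a Gaussian factorization.

For a nonparametric class, a net at accuracy $1/T$ has size exponential in a
power of $T$. Hence even a logarithmic dependence on the number of functions
changes the rate. This leads to the following question:
\emph{Is there a parameter that determines the quantum estimation error of every
class, with no dependence on its size or dimension?}

\subsection{Learned control variates and main results}

Fix any base point $x_0\in\Omega$ and put
$\Phi(x)=(f(x)-f(x_0))_{f\in\cF}$, with the supremum norm. Then
$d_\cF(p,q)=\|p\Phi-q\Phi\|$.

\begin{definition}[Discrepancy of a class]
For $n\ge1$, let
\[
 h_\cF(n)=\sup_{m\le n}\ \sup_{x_1,\ldots,x_m\in\Omega}\
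 \min_{\eps\in\{-1,1\}^m}\Big\|\sum_{i=1}^m\eps_i\Phi(x_i)\Big\|.
\]
\end{definition}

Rademacher complexity averages over the signs, whereas $h_\cF$ takes the best
signs. Let $\cR_\cF(T)$ be the minimax expected IPM error with $T$ queries,
defined in Section~\ref{sec:setup}.

\begin{theorem}[Quantum minimax risk]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every set $\Omega$, every
nonempty uniformly bounded class $\cF$ on $\Omega$, and every $T\ge1$,
\[
 \frac{c}{\log(eT)}\cdot\frac{h_\cF(T)}{T}\ \le\ \cR_\cF(T)\ \le\
 C\log^{18}(eT)\cdot\frac{h_\cF(T)}{T}.
\]
\end{theorem}

The algorithm divides the work between quantum queries and ordinary samples.
For a linear map $u$ from a Euclidean space to a normed space, write
$\ell(u)=\E\|ug\|$, where $g$ is standard Gaussian. For a function $b$ and a
\emph{batch} $S=(X_1,\ldots,X_N)$ of independent samples from $p$, let $b_S$ be
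the linear map on $\R^N$ with columns $b(X_1),\ldots,b(X_N)$.

\begin{definition}[Control variate]
A control variate consists of a set $Z$, a map $\psi$ into a Euclidean unit ball
that vanishes outside $Z$, and a linear map $A$ from that Euclidean space to the
span of $\Phi$. Its residual is $b=\one_Z\Phi-A\psi$.
\end{definition}

About $N$ queries simulate the observation $\widehat\psi=p\psi+g/N$, whatever
the dimension of $\psi$ (Lemma~\ref{lem:gauss}). We combine it with a fresh
batch. Symmetrization, followed by comparison of signs with Gaussians, gives
\begin{equation}\label{eq:cv}
 \E\Big\|\frac1N\sum_{i=1}^Nb(X_i)+A\widehat\psi-p(\one_Z\Phi)\Big\|
 \le\frac{3\,\E\ell(b_S)+\ell(A)}{N}.
\end{equation}
Proposition~\ref{prop:learn} learns, from samples alone, a control variate for
which this numerator is at most $h_\cF(T)$ times a power of $\log T$. Its set $Z$
covers enough mass that logarithmically many passes finish the job.

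\begin{algorithm}[ht]
\caption{Mean estimation with learned control variates}\label{alg:main}
\KwIn{An oracle for $p$ on a finite set $G$; parameters $L$ and $N\ge L^{22}$.}
Set $D=G$, $m=N$, and $\widehat\mu=0$. Repeat the following pass.\;
1. Run Algorithm~\ref{alg:learn} on $(D,m)$ to get $(Z,\psi,A)$, with residual
$b$. If it aborts, return $0$.\;
2. Obtain $\widehat\psi$ from Lemma~\ref{lem:gauss} and draw a fresh batch. Add
$\frac1N\sum_ib(X_i)+A\widehat\psi$ to $\widehat\mu$.\;
3. If $2m<L^{22}$, return $\widehat\mu$. Otherwise replace $D$ by $D\setminus Z$
and $m$ by $m/2$.\;
\end{algorithm}

If $p$ were supported on $N$ known points, the factorization of \cite{dntt} would
give a control variate with zero residual. The difficulty is to extend such a
factorization to unseen points. A good factorization on the whole domain need not
exist, even for halfplanes. Moreover, every projection onto the span of a sample
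may have norm of order $\sqrt N$.

We use a projection whose large errors are confined to a few directions. Suppose
the current residual has small Gaussian norm after removing a part of rank $r$.
One stage reduces $r$ by a constant factor on a fresh batch, and increases the
norm of the rest by a factor of only $1+O(1/\log T)$. After $O(\log T)$ stages,
nothing remains to be removed.

\paragraph{Computational cost.}
The theorem counts queries. We do not bound the number of other operations, and
we have not optimized the exponent $18$.

\paragraph{Estimation rates.}
Table~\ref{tab:rates} lists the rates proved in Section~\ref{sec:examples}. The
standard rates for $T$ independent samples are shown for comparison.

\begin{table}[ht]
\centering
\caption{Minimax rates on $[-1,1]^d$ for fixed $d,s,\nu$, up to powers of
$\log T$.}\label{tab:rates}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Class or IPM & Samples & Quantum queries\\
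\midrule
H\"older ball of order $s>0$ & $T^{-\min\{1/2,\,s/d\}}$ & $T^{-\min\{1,\,s/d\}}$\\
Convex Lipschitz functions & $T^{-\min\{1/2,\,2/d\}}$ & $T^{-\min\{1,\,2/d\}}$\\
Mat\'ern kernel, $\nu>0$ & $T^{-1/2}$ & $T^{-\min\{1,\,1/2+\nu/d\}}$\\
Halfspaces; sliced and max-sliced $W_1$ ($d\ge2$) & $T^{-1/2}$ & $T^{-(d+1)/(2d)}$\\
Two-layer ReLU networks & $T^{-1/2}$ & $T^{-\min\{1,\,(d+3)/(2d)\}}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Earlier techniques.}
The quantum step is gradient estimation \cite{jordan,gaw}, applied to directional
means as in \cite{chj}; Gaussian windows for phase estimation appear in
\cite{cgw}. Splitting queries into a factorized part and a small remainder is
used in \cite{ntz}, and with data-dependent features in the private ReLU
estimator of \cite{dhz}. Our projection adapts the determinant maximization of
Lewis \cite{lewis}, and repeated reduction of an exceptional dimension is
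familiar from convex geometry \cite{pisier}. Lemma~\ref{lem:leverage} is the
leverage score argument of \cite{cohen}. The lower bound combines biased coins
\cite{apeldoorn}, the adversary method \cite{ambainis}, and reconstruction
\cite{mn}. The new ingredient is Proposition~\ref{prop:learn}.

\section{Setup and notation}\label{sec:setup}

A quantum register has finitely many values, so we work with distributions on a
known finite set $G\subset\Omega$ of arbitrary size.

\begin{definition}[Oracle]
An oracle for a distribution $p$ on $G$ is a unitary $U$ on
$\mathbb C^G\otimes\mathcal K$ with
\[
 U\ket0=\sum_{x\in G}\sqrt{p(x)}\,\ket x\ket{\gamma_x},
\]
where the $\gamma_x$ are unknown unit vectors in a finite-dimensional space
$\mathcal K$. A query is one controlled application of $U$ or $U^\dagger$.
Operations and measurements that do not involve $U$ are free.
\end{definition}

This is the binary oracle model of \cite{chj}, with its two unitaries merged. One
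query followed by a measurement gives an ordinary sample.

\paragraph{Minimax risk.}
Define
\[
 \cR_\cF(T)=\sup_{G,\mathcal K}\ \inf_{\mathcal A}\ \sup_{p,U}\
 \E\,d_\cF(p,\mathcal A^U),
\]
where $\mathcal A$ makes at most $T$ queries and returns a distribution on $G$,
and $U$ ranges over oracles for $p$.

\paragraph{Notation.}
For fixed $G$, let $E$ be the finite-dimensional normed space spanned by
$\Phi(G)$. For a real matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for
the operator, Frobenius and trace norms. The map $[u,w]$ has the columns of $u$
followed by those of $w$. For real $r>0$, put
\[
 \ell_r(u)=\inf\{\ell(u-w):\rank w\le r\},
\]
so that $\ell_r=\ell$ when $r<1$. Logarithms are natural. The symbols
$\widetilde O$ and $\widetilde\Theta$ hide constants and powers of $\log(eT)$.

\section{Consequences and minimax rates}\label{sec:consequences}

\subsection{Means in normed spaces}

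Let $\Omega$ be a bounded subset of a real normed space with $0\in\Omega$. Let
$h(T)$ be the supremum of $\min_\eps\|\sum_i\eps_ix_i\|$ over sequences of at
most $T$ vectors in $\Omega$.

\begin{corollary}[Every norm]\label{cor:norm}
In each of the following cases, the smallest error $\|\widehat\mu-\E X\|$ that
$T$ queries can guarantee with probability $2/3$ is
$\widetilde\Theta(h(T)/T)$, with absolute constants.
\begin{enumerate}
\item[(a)] The random vector $X$ takes values in $\Omega$.
\item[(b)] The set $\Omega$ is the unit ball of a second norm $|\cdot|$, and
$\E|X-\E X|^2\le1$.
\end{enumerate}
\end{corollary}

When $|\cdot|$ is Euclidean, the condition in (b) is the normalization
$\tr\Sigma\le1$ of \cite{chj}. The corollary thus answers their question up to
powers of $\log T$, for every pair of norms. It assumes that the moment bound is
known, and it does not describe the finer dependence on the whole matrix
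$\Sigma$.

\subsection{Metric entropy and private synthetic data}

Two kinds of existing results convert directly into quantum upper bounds.

\begin{corollary}[Polynomial entropy]\label{cor:entropy}
Let $a,B>0$. Suppose that, for every finitely supported $p$ and every
$0<\rho\le1$, the absolutely convex hull of $\cF$ is covered by
$\exp(B\rho^{-a})$ balls of radius $\rho$ in $L^2(p)$. Then
$\cR_\cF(T)=\widetilde O(T^{-\min\{1,1/a\}})$, with constants depending on $a$,
$B$, and the uniform bound on $\cF$.
\end{corollary}

For ordinary samples the corresponding exponent is $\min\{1/2,1/a\}$. Every such
class with $a<2$ that contains a nonconstant function therefore has a polynomial
quantum speedup.

\begin{corollary}[Private rates transfer]\label{cor:privacy}
Suppose a $(1,1/20)$-differentially private mechanism, under replacement of one
record, approximates the empirical measure of every database in $\Omega^T$ to
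expected $d_\cF$ error $\alpha$. Then $\cR_\cF(T)\le C\log^{19}(eT)\,\alpha$ for
an absolute constant $C$.
\end{corollary}

\subsection{Smooth, convex, sliced, and ReLU classes}\label{sec:examples}

Take $\Omega=[-1,1]^d$. The convex class consists of the $1$-Lipschitz convex
functions bounded by one. The Mat\'ern class is the unit ball of the reproducing
kernel Hilbert space, whose norm is equivalent to the Sobolev norm of order
$\nu+d/2$. The sliced and max-sliced distances are the average and the maximum,
over unit vectors $v$, of the Wasserstein distance $W_1$ between the laws of
$v^\top x$. The ReLU class consists of the sums
$\sum_ja_j(w_j^\top x+b_j)_+$ with $\sum_j|a_j|\le1$ and $\|w_j\|_1+|b_j|\le1$.

\begin{corollary}[Rates]\label{cor:rates}
For each class in Table~\ref{tab:rates}, the risk $\cR_\cF(T)$ has the order
shown in the last column, up to powers of $\log(eT)$ and constants depending on
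$d,s,\nu$.
\end{corollary}

For example, a H\"older ball admits a polynomial speedup exactly when $s>d/2$.

\begin{thebibliography}{99}\small
\bibitem{ambainis} A.~Ambainis. Quantum lower bounds by quantum arguments.
\emph{J. Comput. Syst. Sci.}, 64, 2002.
\bibitem{apeldoorn} J.~van Apeldoorn. Quantum probability oracles \&
multidimensional amplitude estimation. \emph{TQC}, 2021.
\bibitem{acgn} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en, and G.~Nannicini.
Quantum tomography using state-preparation unitaries. \emph{SODA}, 2023.
\bibitem{adw} S.~Arunachalam and R.~de Wolf. Optimal quantum sample complexity of
learning algorithms. \emph{JMLR}, 19, 2018.
\bibitem{bm} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities:
risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem{bs} M.~Birman and M.~Solomyak. Piecewise-polynomial approximations of
functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.
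\bibitem{bourgain} J.~Bourgain and V.~Milman. New volume ratio properties for
convex symmetric bodies in $\R^n$. \emph{Invent. Math.}, 88, 1987.
\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude
amplification and estimation. \emph{Contemp. Math.}, 305, 2002.
\bibitem{bronshtein} E.~Bronshtein. $\eps$-entropy of convex sets and functions.
\emph{Siberian Math. J.}, 17, 1976.
\bibitem{cgz} S.~Chen, W.~Gong, and S.~Zhou. Instance-optimal high-precision
shadow tomography with few-copy measurements: a metrological approach.
arXiv:2602.04952, 2026.
\bibitem{cgw} Y.~Chen, A.~Gily\'en, and R.~de Wolf. A quantum speed-up for
approximating the top eigenvectors of a matrix. \emph{SODA}, 2025.
\bibitem{cohen} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{chj} A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi. Near-optimal quantum
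algorithms for multivariate mean estimation. \emph{STOC}, 2022. arXiv:2111.09787.
\bibitem{dntt} D.~Dadush, A.~Nikolov, K.~Talwar, and N.~Tomczak-Jaegermann.
Balancing vectors in any norm. \emph{FOCS}, 2018.
\bibitem{dhz} R.~Ding, Y.~He, and Y.~Zhu. Differentially private synthetic data
via generalized moment matching. arXiv:2610.30196, 2026.
\bibitem{gaw} A.~Gily\'en, S.~Arunachalam, and N.~Wiebe. Optimizing quantum
optimization algorithms via faster quantum gradient computation. \emph{SODA}, 2019.
\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value
transformation and beyond. \emph{STOC}, 2019.
\bibitem{heinrich} S.~Heinrich. On the power of quantum algorithms for vector
valued mean computation. \emph{Monte Carlo Methods Appl.}, 10, 2004.
\bibitem{huggins} W.~Huggins, K.~Wan, J.~McClean, T.~O'Brien, N.~Wiebe, and
R.~Babbush. Nearly optimal quantum algorithm for estimating multiple expectation
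values. \emph{Phys. Rev. Lett.}, 129, 2022.
\bibitem{iym} N.~Isogai, S.~Yoshida, and M.~Murao. Advantage of sample complexity
in quantum PAC learning requires inverse access to state-preparation unitaries.
arXiv:2609.38403, 2026.
\bibitem{jordan} S.~Jordan. Fast quantum algorithm for numerical gradient
estimation. \emph{Phys. Rev. Lett.}, 95, 2005.
\bibitem{kt} A.~Kolmogorov and V.~Tikhomirov. $\eps$-entropy and $\eps$-capacity
of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem{ko} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source
code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
\bibitem{lewis} D.~Lewis. Ellipsoids defined by Banach ideal norms.
\emph{Mathematika}, 26, 1979.
\bibitem{lm} G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect
to general norms. \emph{Probab. Theory Related Fields}, 175, 2019.
\bibitem{matousek} J.~Matou\v sek. Tight upper bounds for the discrepancy of
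half-spaces. \emph{Discrete Comput. Geom.}, 13, 1995.
\bibitem{montanaro} A.~Montanaro. Quantum speedup of Monte Carlo methods.
\emph{Proc. R. Soc. A}, 471, 2015.
\bibitem{mn} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting
via discrepancy. \emph{STOC}, 2012.
\bibitem{ntz} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential
privacy: the sparse and approximate cases. \emph{STOC}, 2013.
\bibitem{pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space
Geometry}. Cambridge University Press, 1989.
\bibitem{ssg} W.~Salmon, S.~Strelchuk, and T.~Gur. Provable advantage in quantum
PAC learning. \emph{COLT}, 2024.
\bibitem{tang} L.~Tang. More-efficient quantum multivariate mean value estimator
from generalized Grover operator. arXiv:2504.06940, 2025.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12, 2012.
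\end{thebibliography}

\appendix

\paragraph{Organization of the appendices.}
Appendix~\ref{app:tools} develops the tools for comparing and correcting sample
operators. Appendix~\ref{app:learn} uses them to learn a control variate.
Appendices~\ref{app:upper} and~\ref{app:lower} prove the two bounds in
Theorem~\ref{thm:main}. Appendix~\ref{app:cor} proves the corollaries.

\section{Gaussian norms of sample operators}\label{app:tools}

We may assume $h_\cF(T)>0$, since otherwise all functions are constant. In
Appendices~\ref{app:tools}--\ref{app:upper}, fix $G$ and $p$, and put
\[
 L=C_0\log(eT),\qquad N=\lfloor T/L^3\rfloor,\qquad
 H=L^{5/2}h_\cF(T),\qquad W=L^{11}H.
\]
Here $C_0$ is a sufficiently large absolute constant. Since $L\ge C_0$, any
positive power of $L$ absorbs a numerical factor. In Appendices~\ref{app:tools}
and~\ref{app:learn} we assume $N\ge L^{22}$.

\subsection{Basic properties and factorization}

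\begin{lemma}\label{lem:basic}
Let $u,w$ be linear maps from Euclidean spaces to $E$, let $M$ be a real matrix,
and let $r,s>0$.
\begin{enumerate}
\item[(i)] $\ell(uM)\le\|M\|\ell(u)$ and $\ell_r(uM)\le\|M\|\ell_r(u)$. In
particular, deleting columns or setting them to zero increases neither quantity.
\item[(ii)] Both $\ell_{r+s}(u+w)$ and $\ell_{r+s}([u,w])$ are at most
$\ell_r(u)+\ell_s(w)$.
\item[(iii)] $\ell_r(uM)\le\ell(u)\min\{\|M\|_F/\sqrt r,\ \|M\|_*/r\}$.
\item[(iv)] There are an orthogonal projection $\Pi$ and a linear map
$Q:E\to E$, both of rank at most $r$, with
$\ell(u(I-\Pi))=\ell((I-Q)u)=\ell_r(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\|M\|\le1$, then $Mg+(I-MM^\top)^{1/2}g'$ is standard Gaussian for
independent standard Gaussians $g,g'$. Jensen's inequality gives (i). Part (ii)
is the triangle inequality. For (iii), remove the largest $\lfloor r\rfloor$
singular values of $M$ and apply (i).

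For (iv), let $\rank w\le r$ and let $\Pi$ project onto $(\ker w)^\perp$. Then
$u(I-\Pi)=(u-w)(I-\Pi)$. By (i), the infimum defining $\ell_r(u)$ may be taken
over maps $u\Pi$, and it is attained by compactness. Fix an optimal $\Pi$ and let
$\Pi'$ project onto $(\ker u)^\perp$. The map $u\Pi\Pi'$ vanishes on $\ker u$, so
it equals $Qu$ for some $Q$ of rank at most $r$. Now apply (i) to
$(I-Q)u=u(I-\Pi)\Pi'$.
\end{proof}

We use the following two results of \cite{dntt}. The second is needed only for
Corollary~\ref{cor:entropy}.

\begin{theorem}[\cite{dntt}]\label{thm:dntt}
Let $w_1,\ldots,w_n$ lie in a real normed space, and let
$\mathrm{hd}=\max_{I\subset[n]}\min_\eps\|\sum_{i\in I}\eps_iw_i\|$.
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] There are a linear map $A_*$ and Euclidean vectors $\xi_i$ with
$w_i=A_*\xi_i$, $\|\xi_i\|_2\le1$, and
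$\ell(A_*)\le C\log^{5/2}(en)\,\mathrm{hd}$.
\item[(b)] $\mathrm{hd}\le C\log(en)\max_{\varnothing\ne I\subset[n]}
\vol\{c\in\R^I:\|\sum_{i\in I}c_iw_i\|\le1\}^{-1/|I|}$.
\end{enumerate}
\end{theorem}

Since $2N\le T$, part (a) writes $\Phi=A_*\xi$ on any set of at most $2N$ points,
with $\|\xi\|_2\le1$ and $\ell(A_*)\le H$. Apply Lemma~\ref{lem:basic} to this
factorization. For every batch $S$, the residual of every control variate obeys
\begin{equation}\label{eq:crude}
 \ell(b_S)\le\sqrt N\,(H+\ell(A)).
\end{equation}
If at most $2m$ entries of $S$ lie in a set $Z$, then for every $r>0$,
\begin{equation}\label{eq:tail}
 \ell_r\big((\one_Z\Phi)_S\big)\le H\sqrt{2m/r}.
\end{equation}

\subsection{Comparing two batches}

The next lemma uses a factorization on the union of two batches. The algorithm
never computes this factorization.

\begin{lemma}[Batch comparison]\label{lem:compare}
Fix $Z\subset G$ and a map $\psi$ from $G$ to a Euclidean unit ball. Let $S,S'$
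be independent batches. With probability at least $1-1/N$, there is a matrix $M$
with $\|M\|\le1+1/L$ and the following property. For every $A$ with
$\ell(A)\le L^5H$, the functions $a=A\psi$ and $b=\one_Z\Phi-a$ satisfy
\[
 \ell(a_{S'}-a_SM)\le L^7H,\qquad \ell(b_{S'}-b_SM)\le L^7H.
\]
\end{lemma}

\begin{proof}
Condition on the unordered pairs $\{X_i,X_i'\}$, and factor $\Phi=A_*\xi$ on
their union. Put $\zeta=(\one_Z\xi,\psi)$, so that $\|\zeta\|_2^2\le2$. We work
in the span of the sampled values of $\zeta$, which has dimension at most $2N$.
Let $V=\zeta_S$, $V'=\zeta_{S'}$, and
\[
 \Gamma=\tfrac12(V'V'^\top+VV^\top)+L^3I,\qquad
 \Delta=\tfrac12(V'V'^\top-VV^\top).
\]
The conditioning fixes $\Gamma$. Put
$P_i=\Gamma^{-1/2}\zeta(X_i)\zeta(X_i)^\top\Gamma^{-1/2}$ and define $P_i'$ in
the same way. The orders within the pairs are independent and uniform. Hence
$\Gamma^{-1/2}\Delta\Gamma^{-1/2}=\sum_i\frac12(P_i'-P_i)$ is a matrix Rademacher
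series. Since $\|P_i\|,\|P_i'\|\le2/L^3$, its variance satisfies
\[
 \sum_i\tfrac14(P_i'-P_i)^2\preceq\sum_i\tfrac12(P_i'^2+P_i^2)
 \preceq\frac2{L^3}\sum_i\tfrac12(P_i'+P_i)\preceq\frac2{L^3}I.
\]
A self-adjoint Rademacher series in dimension $k$ with variance at most $vI$ has
norm at least $t$ with probability at most $2ke^{-t^2/(2v)}$ \cite{tropp}. Take
$t=1/(2L)$. Except with probability $4Ne^{-L/16}\le1/N$, we get
$-t\Gamma\preceq\Delta\preceq t\Gamma$, and then
\[
 V'V'^\top\preceq\Gamma+\Delta\preceq\frac{1+t}{1-t}(\Gamma-\Delta)
 \preceq(1+1/L)^2FF^\top,\qquad F=[V,L^{3/2}I].
\]
Thus $F^\top(FF^\top)^{-1}V'$ has norm at most $1+1/L$. Its two blocks $M,M'$
satisfy $V'=VM+L^{3/2}M'$, so $\|V'-VM\|\le2L^{3/2}$. On the sampled points,
$a=[0,A]\zeta$ and $b=[A_*,-A]\zeta$. By Lemma~\ref{lem:basic}(i), both errors
are at most $2L^{3/2}(H+L^5H)\le L^7H$.
\end{proof}

\subsection{A projection that is stable outside a few directions}

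\begin{lemma}[Stable correction]\label{lem:project}
Let $u:\R^N\to E$, $r\ge1$, and $\lambda>0$ satisfy $\ell_r(u)\le\lambda$ and
$\ell(u)\le\sqrt N\lambda$. There is a linear map $K:E\to E$ with
\[
 \rank K\le4rL^3,\qquad \ell((I-K)u)\le(1+4/L)\lambda,
\]
such that, for every $z:\R^N\to E$ and every $j>0$,
\[
 \ell_j(Kz)\le\frac{2rL^2}{j}\,\ell(z).
\]
\end{lemma}

\begin{proof}
Put $\tau=\lambda/(rL^2)$. Minimize $\ell(uB)-\tau\log|\det B|$ over invertible
$N\times N$ matrices with $\|B\|\le1$. Both terms are nonnegative, and the second
tends to infinity near singular matrices, so a minimizer exists. Multiplying on
the right by an orthogonal matrix changes neither term. We may therefore take the
minimizer $B$ positive definite.

Let $\Pi_0$ be the projection in Lemma~\ref{lem:basic}(iv). The value at
$I-\Pi_0+\Pi_0/N$ is at most
$\lambda+\lambda/\sqrt N+\tau r\log N\le(1+2/L)\lambda$. Hence
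\begin{equation}\label{eq:opt}
 \ell(uB)\le(1+2/L)\lambda\le2\lambda,\qquad \log\det B^{-1}\le2rL^2.
\end{equation}
Let $\Pi$ be the spectral projection of $B$ for the eigenvalues at most
$(1+1/L)^{-1}$. Each of them contributes at least $1/(2L)$ to $\log\det B^{-1}$,
so $\rank\Pi\le4rL^3$.

Fix a matrix $Y$ and perturb $B$ to $B+sY\Pi$, with $s>0$ small. There is
$\kappa>0$ such that $\|Bx\|_2\le1-\kappa\|\Pi x\|_2^2$ for all unit vectors $x$.
Therefore
\[
 \|(B+sY\Pi)x\|_2\le1-\kappa\|\Pi x\|_2^2+s\|Y\|\|\Pi x\|_2
 \le1+\frac{s^2\|Y\|^2}{4\kappa}.
\]
The perturbed matrix is thus feasible after division by $1+O(s^2)$. Optimality
and the triangle inequality give
$0\le s\,\ell(uY\Pi)-s\tau\tr(B^{-1}Y\Pi)+O(s^2)$. Letting $s\to0$ yields
\[
 \tau\tr(\Pi B^{-1}Y)\le\ell(uY\Pi)\le\ell(uY)\qquad\text{for every }Y.
\]
It follows that $uY\mapsto\tau\tr(\Pi B^{-1}Y)$ is a well-defined linear
functional dominated by $\ell$. Extend it by Hahn--Banach to all linear maps
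$z:\R^N\to E$. The extension has the form $z\mapsto\tr(vz)$ for a linear map
$v:E\to\R^N$. Agreement on the maps $uY$, and invariance of $\ell$ under
orthogonal matrices $O$, give
\[
 vu=\tau\Pi B^{-1},\qquad \|vz\|_*=\max_O\tr(vzO)\le\ell(z).
\]

Set $K=\tau^{-1}uB\Pi v$. Its rank is at most $\rank\Pi$, and $Ku=u\Pi$. Hence
$(I-K)u=uB\cdot B^{-1}(I-\Pi)$, where $\|B^{-1}(I-\Pi)\|\le1+1/L$. Together with
\eqref{eq:opt}, this proves the second bound. Finally,
Lemma~\ref{lem:basic}(iii) gives
\[
 \ell_j(Kz)\le\frac{\ell(uB)\,\|\Pi vz\|_*}{\tau j}
 \le\frac{2rL^2}{j}\,\ell(z).\qedhere
\]
\end{proof}

\subsection{Bounded coordinates for a fresh point}

\begin{lemma}\label{lem:leverage}
Let $y:G\to E$ take values in a subspace of dimension at most $k$, and let
$0<\sigma\le1$. For a batch $S$ and an independent $X\sim p$,
\[
 \Prob\{\text{there is no }c\in\R^N\text{ with }\|c\|_2\le\sigma
 \text{ and }y_Sc=y(X)\}\le\frac{2k}{N\sigma^2}.
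\]
\end{lemma}

\begin{proof}
Let $\Pi$ project $\R^{N+1}$ onto the orthogonal complement of the kernel of
$[y_S,y(X)]$. Let $w$ be the last column of $\Pi$ and $\pi=w_{N+1}$. By
exchangeability, $\E\pi\le k/(N+1)$. Also $\|w\|_2^2=\pi$ and
$[y_S,y(X)]w=y(X)$. If $\pi\le\sigma^2/2$, then $c=(w_1,\ldots,w_N)/(1-\pi)$
satisfies $y_Sc=y(X)$ and $\|c\|_2^2=\pi/(1-\pi)\le\sigma^2$. Markov's inequality
finishes the proof.
\end{proof}

\section{Learning a control variate}\label{app:learn}

Fix $D\subset G$ and a real $m$ with $L^{22}/4\le m\le N$. For $t\ge0$, set
\[
 r_t=\frac{2m}{10^{4t}L^{22}},\qquad
 \omega_t=H\sqrt{\frac{2m}{r_t}}=100^t\,W,\qquad
 W_t=\Big(1+\frac8L\Big)^tW,\qquad
 \sigma_t=\frac{4L^3H}{\omega_t}\le1.
\]
Let $J$ be the first index with $r_J<1$. Then $J\le\log N\le L/C_0$, so
$W_t\le2W$ for $t\le J$.

At stage $t$ we have a set $Z_t$, a feature map $\psi_t$, and a fresh batch
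$S_t$. Call a linear map $A$ \emph{admissible at stage $t$} if $a=A\psi_t$ and
$b=\one_{Z_t}\Phi-a$ satisfy
\begin{equation}\label{eq:admissible}
 \ell(A)\le tL^4H,\qquad \ell(a_{S_t})\le8\omega_t,\qquad
 \ell_{r_t}(b_{S_t})\le W_t.
\end{equation}
The first condition controls the quantum error, and the third controls the
sampling error. The second keeps the first from growing geometrically. All three
can be checked from the data.

\begin{algorithm}[ht]
\caption{Learning a control variate}\label{alg:learn}
\KwIn{Samples from $p$; the set $D$ and the number $m$.}
Set $Z_0=D$ and $\psi_0=0$. For $t=0,\ldots,J$, do the following.\;
1. Draw a batch $S_t$ and choose an admissible $A$, with residual $b$. Abort if
there is none. If $t=J$, return $(Z_J,\psi_J,A)$.\;
2. Obtain $K$ from Lemma~\ref{lem:project} with $u=b_{S_t}$, $r=r_t$, and
$\lambda=W_t$. Put $y=Kb$.\;
3. Draw a batch $S_t'$. Let $Z_{t+1}$ consist of the $x\in Z_t$ for which
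$y(x)=\sigma_t\,y_{S_t'}\chi(x)$ has a solution $\chi(x)\in\R^N$ with
$\|\chi(x)\|_2\le1$. Fix such a solution for each $x\in Z_{t+1}$.\;
4. Put $\psi_{t+1}=(\psi_t,\chi/\sqrt L)$ on $Z_{t+1}$, and $\psi_{t+1}=0$
elsewhere.\;
\end{algorithm}

By construction $\|\psi_t\|_2^2\le t/L\le1$. An admissible map has
$\ell(A)\le L^5H$, so \eqref{eq:crude} gives $\ell(b_S)\le\sqrt NW$ on every
batch. In particular, Lemma~\ref{lem:project} applies in line~2.

\begin{proposition}\label{prop:learn}
Algorithm~\ref{alg:learn} uses at most $(2J+1)N$ samples and has the following
properties.
\begin{enumerate}
\item[(a)] If $Np(D)\le m$, then with probability at least $1-3/L^2$ it returns a
control variate with $Z\subset D$ and $Np(D\setminus Z)\le m/2$. If $2m<L^{22}$,
any returned set is $Z=D$.
\item[(b)] Any returned control variate has $\ell(A)\le L^5H$. For an independent
batch $S$, its residual satisfies $\E[\one_{\mathrm{no\ abort}}\,\ell(b_S)]\le6W$.
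\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1--5 prove (a), and Step 6 proves (b).

\smallskip\noindent\textbf{Step 1: The good event.}
The pair $(Z_t,\psi_t)$ is independent of $S_t,S_t',S_{t+1}$. For each $t<J$ that
is reached, apply Lemma~\ref{lem:compare} with this pair to $(S_t,S_t')$ and to
$(S_t,S_{t+1})$. Also require that each batch has at most $2m$ entries in $D$. By
Chernoff's bound, this fails for a given batch with probability at most
$e^{-m/3}\le1/N$. All these events hold except with probability
$(4J+1)/N\le1/L^2$.

We show that the algorithm does not abort when they hold. At stage zero, $A=0$ is
admissible by \eqref{eq:tail}. Suppose $A$ is the admissible map chosen at stage
$t<J$, and let $a,b,K,y$ be the associated objects. Put $j=r_{t+1}/5$.

\smallskip\noindent\textbf{Step 2: The correction works on new batches.}
Let $S$ be either $S_t'$ or $S_{t+1}$. By Lemma~\ref{lem:compare},
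$b_S=b_{S_t}M+z$ with $\|M\|\le1+1/L$ and $\ell(z)\le L^7H$. Hence
\[
 (I-K)b_S=(I-K)b_{S_t}M+z-Kz.
\]
Since $r_t/j=5\cdot10^4$, Lemma~\ref{lem:project} gives
$\ell_j(Kz)\le10^5L^9H\le W/L$. Also $\ell(z)\le W/L$. Therefore
\begin{equation}\label{eq:corrected}
 \ell_j((I-K)b_S)\le\Big(1+\frac1L\Big)\Big(1+\frac4L\Big)W_t+\frac{2W}L
 \le W_{t+1}.
\end{equation}
The other conclusion of Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:old}
 \ell(a_S)\le2\cdot8\omega_t+L^7H\le17\omega_t.
\end{equation}

\smallskip\noindent\textbf{Step 3: Removing the large directions of the
correction.}
We have $y=\one_{Z_t}\Phi-a-(I-K)b$. For both choices of $S$, the bounds
\eqref{eq:tail}, \eqref{eq:old} and \eqref{eq:corrected} give
\[
 \ell_{2j}(y_S)\le\sqrt5\,\omega_{t+1}+17\omega_t+2W\le3\omega_{t+1}.
\]
Apply parts (ii) and (iv) of Lemma~\ref{lem:basic} to $[y_{S_t'},y_{S_{t+1}}]$.
They provide $Q:E\to E$ with
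\begin{equation}\label{eq:Q}
 \rank Q\le4j,\qquad
 \ell((I-Q)y_S)\le6\omega_{t+1}\quad\text{for }S\in\{S_t',S_{t+1}\}.
\end{equation}

\smallskip\noindent\textbf{Step 4: An admissible map for the next stage.}
Define
\[
 A'=\big[A,\ \sqrt L\,\sigma_t(I-Q)y_{S_t'}\big].
\]
By lines 3 and 4 of the algorithm, the functions associated with $A'$ at stage
$t+1$ are
\[
 a'=\one_{Z_{t+1}}\big(a+(I-Q)y\big),\qquad
 b'=\one_{Z_{t+1}}\big((I-K)b+Qy\big).
\]
Multiplication by $\one_{Z_{t+1}}$ only sets columns to zero. Thus
\eqref{eq:corrected}--\eqref{eq:Q} give
\begin{align*}
 \ell(A')&\le\ell(A)+6\sqrt L\,\sigma_t\omega_{t+1}
   =\ell(A)+2400L^{7/2}H\le(t+1)L^4H,\\
 \ell(a'_{S_{t+1}})&\le17\omega_t+6\omega_{t+1}\le8\omega_{t+1},\\
 \ell_{5j}(b'_{S_{t+1}})&\le\ell_j((I-K)b_{S_{t+1}})\le W_{t+1}.
\end{align*}
Since $5j=r_{t+1}$, the map $A'$ is admissible at stage $t+1$. It may depend on
$S_{t+1}$, which is allowed because Lemma~\ref{lem:compare} holds for all
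coefficient maps at once. This completes the induction.

\smallskip\noindent\textbf{Step 5: The discarded mass.}
The function $y$ is independent of $S_t'$, and its values span at most $4r_tL^3$
dimensions. Since $\sigma_t^2=8L^6r_t/m$, Lemma~\ref{lem:leverage} bounds the
conditional expectation of $p(Z_t\setminus Z_{t+1})$ by $m/(NL^3)$. This does not
use the event of Step~1. The total mass discarded over all executed stages thus
has expectation at most $m/(NL^2)$. It exceeds $m/(2N)$ with probability at most
$2/L^2$. If $2m<L^{22}$, then $J=0$ and nothing is discarded. This proves (a).

\smallskip\noindent\textbf{Step 6: The final residual.}
Since $r_J<1$, a returned control variate has $\ell(b_{S_J})\le2W$ and
$\ell(A)\le L^5H$. Apply Lemma~\ref{lem:compare} to $(S_J,S)$. On its event,
$\ell(b_S)\le4W+L^7H\le5W$. The complementary event has probability at most
$1/N$, and there $\ell(b_S)\le\sqrt NW$. This proves (b).
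\end{proof}

\section{Proof of the upper bound}\label{app:upper}

\subsection{Gaussian observations from quantum queries}

We use amplitude-to-phase conversion \cite{gaw}, in the form of
\cite[Lemma~2.11]{chj}. Suppose a unitary, controlled on a basis state $\ket i$,
prepares a state whose flag qubit equals one with probability $\pi_i\in(0,1)$.
Then $O(s+\log(1/\delta))$ uses of this unitary and its inverse implement
$\ket i\ket0\mapsto e^{\mathrm is\pi_i}\ket i\ket0$ to error $\delta$.

\begin{lemma}\label{lem:gauss}
Let $\psi:G\to\R^k$ satisfy $\|\psi\|_2\le1$, and let $N\ge2$. With
$O(N\sqrt{\log N})$ queries, one can output a vector whose law is within total
variation distance $1/N$ of $\mathcal N(p\psi,N^{-2}I_k)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the square root of the standard Gaussian density on $\R^k$.
Measuring the state $\varphi(v)e^{\mathrm iN\langle v,p\psi\rangle/2}$ in the
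Fourier basis gives a sample from $\mathcal N(Np\psi/2,I_k/4)$. Multiplication by
$2/N$ gives the required law. It remains to approximate this state.

Choose a measurable map $v\mapsto\bar v$ with finite range and
$\E\|g-\bar g\|_2^2\le N^{-6}$. Put $R=\sqrt{12\log N}$. Let $F(\bar v)$ be the
mean, under $p$, of $\langle\bar v,\psi\rangle$ clipped to $[-R,R]$. A centered
Gaussian $\gamma$ of variance at most one has
$\E(|\gamma|-R)_+^2\le e^{-R^2/2}=N^{-6}$. Since clipping is $1$-Lipschitz,
Minkowski's inequality gives
\[
 \big(\E|F(\bar g)-\langle g,p\psi\rangle|^2\big)^{1/2}\le2N^{-3}.
\]
Hence $\varphi(v)e^{\mathrm iNF(\bar v)/2}$ is within $N^{-2}$ of the desired
state. It lies in the finite-dimensional span of the restrictions of $\varphi$ to
the level sets of $v\mapsto\bar v$. Use these restrictions, normalized, as the
basis of a register, and prepare $\varphi$ in it.

One query and a rotation controlled on $(\bar v,x)$ give flag probability
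$\frac12+F(\bar v)/(4R)$. Phase conversion with $s=2RN$ and $\delta=N^{-2}$ then
prepares the approximate state, up to a global phase. The Fourier measurement
restricts to a measurement on this register. The total error is at most
$2N^{-2}\le1/N$.
\end{proof}

\subsection{Error and query count}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Any two distributions are within distance $2h_\cF(1)$. This settles the case
$N=0$, in which $T<L^3$. If $1\le N<L^{22}$, return the empirical measure of one
batch. The bounds \eqref{eq:cv} and \eqref{eq:crude} hold for every $N\ge1$. With
$Z=G$ and $A=0$, they give error at most $3H/\sqrt N\le3L^{11}H/N$, which
suffices.

Now assume $N\ge L^{22}$ and run Algorithm~\ref{alg:main}. It makes at most $L$
passes, each with $m\ge L^{22}/4$. A pass uses at most
$(2J+2)N+O(N\sqrt{\log N})\le LN$ queries. By Proposition~\ref{prop:learn}(a),
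except with probability $3/L$, the condition $Np(D)\le m$ persists and no pass
aborts. In that case the returned sets $Z$ partition $G$.

Replacing each $\widehat\psi$ by an exact Gaussian observation changes
probabilities by at most $L/N$. After this replacement, \eqref{eq:cv} and
Proposition~\ref{prop:learn}(b) bound the expected error of a pass by $19W/N$,
where an aborted pass counts as zero. Sum over the passes and apply Markov's
inequality. With probability at least $0.9-3/L-L/N\ge0.8$,
\[
 \|\widehat\mu-p\Phi\|\le\alpha,\qquad \alpha=190L^{12}H/N.
\]

Run the algorithm $\lfloor L\rfloor$ times independently, using at most
$L^3N\le T$ queries. By Hoeffding's inequality, more than half of the estimates
are within $\alpha$ of $p\Phi$, except with probability $1/T$. Select an estimate
that is within $2\alpha$ of more than half of the estimates, if there is one. On
the good event, such an estimate exists and is within $3\alpha$ of $p\Phi$.
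Return a distribution $q$ on $G$ for which $q\Phi$ is closest to it. Then
\[
 \E\,d_\cF(p,q)\le6\alpha+2h_\cF(1)/T.
\]
Substituting $N\ge T/(2L^3)$ and $H=L^{5/2}h_\cF(T)$ bounds the right side by a
constant times $L^{35/2}h_\cF(T)/T$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

An accurate estimate that reveals little about a sign vector yields a balanced
partial signing.

\begin{lemma}\label{lem:balance}
Let $n\ge1$ and $\beta\ge0$. Suppose that, for all $m\le n$ and
$x_1,\ldots,x_m\in\Omega$, there is a random vector $Y$, jointly distributed with
a uniform $\theta\in\{-1,1\}^m$, such that:
\begin{enumerate}
\item[(i)] $\E\|Y-\sum_i\theta_i\Phi(x_i)\|\le\beta$;
\item[(ii)] every randomized guess of $\theta$ from $Y$ is wrong in at least
$m/4$ coordinates in expectation.
\end{enumerate}
Then $h_\cF(n)\le64\beta\log(en)$.
\end{lemma}

\begin{proof}
Let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$, and put
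$\eps=(\theta-\theta')/2$. By (i), $\E\|\sum_i\eps_i\Phi(x_i)\|\le\beta$. By
(ii), the vector $\eps$ has at least $m/8$ nonzero entries with probability at
least $1/8$. Some outcome therefore signs at least $m/8$ points, with a sum of
norm at most $8\beta$. Repeat on the unsigned points. At most $8\log(en)$ rounds
sign them all.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\alpha>\cR_\cF(T)$, $m\le T$, and $x_1,\ldots,x_m\in\Omega$. Put
$\eta=m/(16T)$. The oracle $U_\theta$ acts in three steps. It prepares a uniform
superposition over $i\in[m]$ and a qubit in the state $(\ket0+\ket1)/\sqrt2$. It
rotates the qubit by the angle $\eta\theta_i$, controlled on $i$. It then writes
$x_i$ if the qubit equals one, and $x_0$ otherwise. The resulting distribution
$p_\theta$ has
\[
 p_\theta\Phi=\frac1{2m}\sum_i\Phi(x_i)
 +\frac{\sin2\eta}{2m}\sum_i\theta_i\Phi(x_i).
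\]
Run a $T$-query algorithm with risk at most $\alpha$. Since $\sin2\eta\ge\eta$,
an affine function $Y$ of its output satisfies condition (i) of
Lemma~\ref{lem:balance} with $\beta=2m\alpha/\eta=32T\alpha$.

To verify (ii), defer all measurements. Only the controlled rotation depends on
$\theta$. Let $\Psi_\theta$ be the state just before one such rotation, let
$\theta^i$ be $\theta$ with coordinate $i$ flipped, and let $\Pi_i$ project the
index register onto $i$. The rotations for $\theta$ and $\theta^i$ agree outside
the range of $\Pi_i$, and differ by at most $2\eta$ in norm on it. Thus the query
changes $\langle\Psi_\theta,\Psi_{\theta^i}\rangle$ by at most
\[
 2\eta\|\Pi_i\Psi_\theta\|\,\|\Pi_i\Psi_{\theta^i}\|
 \le\eta\big(\|\Pi_i\Psi_\theta\|^2+\|\Pi_i\Psi_{\theta^i}\|^2\big).
\]
Summed over $i$ and averaged over $\theta$, this is at most $2\eta$. The final
states therefore satisfy
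\[
 \frac1m\sum_i\E\|\Psi_\theta-\Psi_{\theta^i}\|^2\le\frac{4T\eta}m=\frac14.
\]
Their average trace distance is at most $1/2$. Any guess of $\theta_i$ is then
wrong with probability at least $1/4$, on average over $i$. This is (ii), and
Lemma~\ref{lem:balance} gives $h_\cF(T)\le2048\,T\alpha\log(eT)$.
\end{proof}

\section{Proofs for Section~\ref{sec:consequences}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Take $\cF$ to be the dual unit ball and $x_0=0$, so that $h_\cF=h$. The upper
bound in (a) follows from Theorem~\ref{thm:main} and Markov's inequality.
Conversely, suppose $T$ queries give error $\alpha$ with probability $2/3$. The
repetition argument of Appendix~\ref{app:upper} gives
$\cR_\cF(T')\le6\alpha+2\delta h(1)$ with $T'=O(T\log(1/\delta))$. Take $\delta$
to be a small constant times $T^{-2}$ and apply the lower bound of
Theorem~\ref{thm:main}. This proves (a). The lower bound in (b) follows by
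restricting to vectors with $|X|\le1/2$.

For the upper bound in (b), subtract one observed sample $X_1$. With probability
at least $0.99$, we have $|X_1-\E X|\le10$, and then $\E|X-X_1|^2\le121$
conditionally on $X_1$. After rescaling we may assume $\E|X|^2\le1$. The values
with $|X|>T$ contribute at most $h(1)/T$ to the norm of the mean. The values with
$|X|\le4$ are handled by Theorem~\ref{thm:main}.

For $3\le j\le\lceil\log_2T\rceil$, let $D_j$ be the event $2^{j-1}<|X|\le2^j$,
and put $t_j=2^{j-2}$. Then $t_j\sqrt{\Prob(D_j)}\le1/2$. Under this condition,
uniform singular value amplification \cite{gslw} multiplies the component of
$U\ket0$ on $D_j$ by a factor $\tilde t_j$ with
$|\tilde t_j^{\,2}/t_j^2-1|\le1/T$, using $O(t_j\log(eT))$ queries. Write
$2^{-j}X$ in a new register on this flagged component, and zero elsewhere. This
gives an oracle for a vector $X^{(j)}\in\Omega$ with
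\[
 \big\|2^jt_j^{-2}\,\E X^{(j)}-\E[X\one_{D_j}]\big\|\le h(1)/T.
\]
Apply Theorem~\ref{thm:main} with $\lceil T/t_j\rceil$ calls to this oracle.
After multiplication by $2^jt_j^{-2}=4/t_j$, its expected error is
$\widetilde O(h(T)/T)$. Sum over $j$ and use Markov's inequality. The total query
count is $O(T\log^2(eT))$. Since $h$ is nondecreasing, rescaling $T$ completes
the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Fix $k$ points. Let $V\subset\R^k$ be the closed absolutely convex hull of the
vectors $(f(x_i)-f(x_0))_{i\le k}$, $f\in\cF$. Apply the entropy assumption to
their empirical measure with $\rho=k^{-1/a}$, and round $f(x_0)$ to accuracy
$\rho$. This covers $V$ by $e^{O(k)}$ Euclidean balls of radius $2\rho\sqrt k$.
Hence $\vol(V)^{1/k}=O(\rho)$.

The polar of $V$ is $V^\circ=\{c:\|\sum_ic_i\Phi(x_i)\|\le1\}$. If $V$ has empty
interior, $V^\circ$ has infinite volume. Otherwise, the inequality
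$(\vol V\cdot\vol V^\circ)^{1/k}\ge c/k$ of \cite{bourgain} applies. In both
cases $\vol(V^\circ)^{-1/k}=O(k^{1-1/a})$. Theorem~\ref{thm:dntt}(b) gives
$h_\cF(T)=O(T^{\max\{0,1-1/a\}}\log(eT))$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:privacy}]
Given $m\le T$ and $\theta$, let record $i\le m$ be $x_i$ if $\theta_i=1$. Let
all other records be $x_0$. The empirical mean of $\Phi$ is
$\frac1{2T}\sum_i(1+\theta_i)\Phi(x_i)$, so condition (i) of
Lemma~\ref{lem:balance} holds with $\beta=2T\alpha$. By privacy, any guess of
$\theta_i$ is wrong with probability at least $(1-1/20)/(1+e)>1/4$. Thus
$h_\cF(T)\le128\,T\alpha\log(eT)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
\emph{H\"older, Mat\'ern, and convex classes.}
In the uniform norm, the logarithm of the covering number at radius $\rho$ is
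$O(\rho^{-d/s})$ for a H\"older ball of order $s$ \cite{kt}. The same holds for a
Sobolev ball of order $s=\nu+d/2$ \cite{bs}, and for the convex class with $s=2$
\cite{bronshtein}. In each case the absolutely convex hull lies in $\cF-\cF$.
Corollary~\ref{cor:entropy} gives the upper bounds.

For the lower bounds, let $x_0$ be a corner of the cube. Place $T$ disjoint smooth
bumps of height one and width of order $T^{-1/d}$ in its interior. Any signed sum
$f_\eps$ of them has H\"older and Sobolev norms of order $s$ bounded by
$O(T^{s/d})$. Hence $cT^{-s/d}f_\eps$ lies in the absolutely convex hull of
$\cF$. For the convex class, this holds because both functions
$c'\|x\|_2^2\pm cT^{-2/d}f_\eps$ belong to $\cF$ for suitable constants. Testing
the signing $\eps$ of the bump centers against $f_\eps$ gives
$h_\cF(T)\ge cT^{1-s/d}$. Also $h_\cF(T)\ge h_\cF(1)>0$.

\emph{ReLU networks.}
Theorem~3.7 of \cite{dhz} gives a private mechanism whose error on $T$ records is
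$\widetilde O(T^{-\min\{1,(d+3)/(2d)\}})$ at constant privacy parameters.
Corollary~\ref{cor:privacy} gives the upper bound. The Mat\'ern IPM with
$\nu=3/2$ is at most a constant times the ReLU IPM \cite[Appendix~G.2]{dhz},
which gives the lower bound.

\emph{Halfspaces and sliced distances.}
The sliced distance is at most the max-sliced distance. By the formula for $W_1$
on the line, the latter is at most $2\sqrt d$ times the halfspace IPM. For
halfspaces, $h_\cF(T)=O(T^{1/2-1/(2d)})$ \cite{matousek}; subtracting $f(x_0)$
only replaces a halfspace by its complement, up to sign. This gives all three
upper bounds.

It remains to bound $h_\cF$ from below for the sliced distance. We use the
following construction from \cite[Appendix~F.2, Step~5]{dhz}. There are $B\ge2$
and $c>0$, depending only on $d$, such that for every $d$-th power $k\ge2^d$, some
set of $Bk$ points carries $B^k$ uniform $k$-point measures. At most $B^{k/2}$ of
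these measures lie within sliced distance $ck^{-(d+1)/(2d)}$ of any one
distribution.

Take one of these measures. Sign its points with discrepancy at most $h_\cF(k)$,
keep the smaller sign class, double the weights, and put the missing mass at
$x_0$. After $i$ such steps, at most $k/2^i$ points remain, and the total error is
at most $2^ih_\cF(k)/k$. There are at most $(eB2^i)^{k/2^i}$ possible results.
This is less than $B^{k/2}$ for a suitable constant $i$, so some result is shared
by more than $B^{k/2}$ measures. Therefore $2^ih_\cF(k)/k>ck^{-(d+1)/(2d)}$.
Choose $k\le T$ of order $T$ and apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
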